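# Unconditional Tests for Interference under Hidden Bias: An Exact Threshold for Diffuse Gaussian Spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside experiments, an apparent spillover may be produced by unmeasured confounding. This paper asks how strong a spillover must be before that explanation can be rejected. The null hypothesis is that untreated units are unaffected by others. Treatments are conditionally independent, with odds within a factor $\Gamma$ of those implied by a nominal rate $\pi$. I propose an unconditional test that is valid in finite samples for all networks and outcomes. For linear spillovers of strength $\lambda$ with Gaussian errors, spread thinly over many neighbors by an asymptotically positive semidefinite kernel with many leading eigenvalues, I find the exact detection threshold $\lambda^*(\Gamma)$. Above it, the suitably tuned test has power tending to one. Below it, no valid test has asymptotic power above its level. For $\pi<1/2$, tests that condition on focal units have the strictly larger threshold $2(\Gamma-1)/\sqrt\Gamma$. Under hidden bias, conditioning can therefore lower limiting power from one to the nominal level.

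## 1 Introduction

A student may do better when classmates are tutored, and a street may become safer when nearby streets are patrolled. Tutoring and patrols, however, are seldom assigned by lottery. They tend to go to particular classrooms and districts, for reasons the researcher observes only in part. Any finding of interference then invites the objection that neighbors merely share an unobserved environment.

For experiments, finite-sample tests of interference are well developed. The null hypothesis is only partially sharp, since it leaves the outcomes of treated units unspecified. Conditional randomization tests (CRTs) handle this by fixing a set of focal units. Zhong (2024) showed that conditioning can be avoided by comparing assignments in pairs. That paper leaves open how the power of the two approaches compares in theory, what an optimal test looks like, and how to carry out a sensitivity analysis in observational studies.

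In this paper, I study these questions together, allowing hidden bias to change each unit's odds of treatment by a factor of at most $\Gamma$. Treatments are assumed independent given the unobserved environment. There are three results.

First, I introduce the *variance floor test*, an unconditional test that can use every untreated outcome (Theorem 1). Confounding can move neighborhood averages a great deal, but it cannot remove the randomness that remains in individual treatments. The test rejects when certain neighborhood totals vary less than this randomness permits. Its validity requires no assumption on the network or the outcomes.

Second, I determine what any valid test can achieve against a benchmark alternative (Theorem 2). The benchmark has Gaussian errors and linear spillovers of strength $\lambda$. The spillover matrix is symmetric, diffuse and asymptotically positive semidefinite, with many eigenvalues near $\lambda$, as when outcomes depend on the treated share in many large groups. There is a threshold $\lambda^*(\Gamma)$, given by an optimization problem for a single unit. Above it, the variance floor test is consistent. Below it, a model with hidden bias and no interference reproduces the law of the entire dataset up to vanishing total variation.

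Third, for the same benchmark and a treatment rate $\pi<1/2$, I find the exact threshold for conditional tests, over all assignment-based conditioning mechanisms and all statistics (Theorem 3). It exceeds $\lambda^*(\Gamma)$ for every $\Gamma>1$. For strong spillovers, unconditional tests withstand a value of $\Gamma$ about $4(1-\pi)$ times as large as conditional tests do.

**Literature Review.** This paper relates to three strands of literature. The first is randomization inference under interference (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022; Zhong, 2024), which takes the assignment distribution as known. Gao et al. (2026) show that specification tests of interference models cannot be uniformly informative against unrestricted alternatives. The impossibility results here concern a single, fully specified alternative, and they are matched by tests.

The second is sensitivity analysis. I use the bounded-odds model of Rosenbaum (1987), centered at a nominal propensity as in Tan (2006), and the design sensitivity criterion of Rosenbaum (2004). For direct effects with Gaussian errors, design sensitivity can be infinite (Howard and Pimentel, 2021). For the spillovers studied here it is finite for every test. Under interference or contagion, VanderWeele et al. (2014), Ortyashov and Ghassami (2025) and Clark (2026) develop bias formulas and bounds. To my knowledge, that literature does not determine the best attainable design sensitivity.

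The third uses second moments to learn about social interactions (Glaeser et al., 1996; Graham, 2008). There the evidence is excess variance, whereas here it is a deficit. The argument is also related to bounds on the share of treatment variance that a confounder can explain (Cinelli and Hazlett, 2020).

Section 2 describes the setting. Section 3 presents the test, the threshold and the comparison with CRTs. Section 4 concludes, and the appendix contains all proofs.

## 2 Setup and Null Hypothesis of Interest

There are $N$ units with treatments $D\in\{0,1\}^N$, potential outcomes $Y_i(d)$ and observed outcomes $Y_i=Y_i(D)$. Write $X_i=(D_i,(1-D_i)Y_i)$. Norms are Euclidean for vectors and operator norms for matrices.

### 2.1 Partially Sharp Null Hypothesis with Hidden Bias

Fix $\pi\in(0,1)$ and $\Gamma>1$, and put
$$
b_\pm=1-\pi+\pi\Gamma^{\pm1},\qquad p_\pm=\frac{\pi\Gamma^{\pm1}}{b_\pm},\qquad \kappa=\frac{\Gamma-1}{\sqrt\Gamma}.
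$$
The odds of $p_\pm$ are $\Gamma^{\pm1}$ times those of $\pi$, and $b_+b_-=1+\pi(1-\pi)\kappa^2$.

**Definition 1 (No interference, with bias at most $\Gamma$).** The hypothesis $H_0(\Gamma)$ holds if there are $\theta\in\mathbb R^N$ and $p\in[p_-,p_+]^N$ such that $Y_i(d)=\theta_i$ whenever $d_i=0$, and the $D_i$ are independent Bernoulli$(p_i)$. A test is *valid* if it rejects with probability at most $\alpha\in(0,1)$ under every such model.

The restriction on outcomes is the hypothesis $H_0^0$ of Zhong (2024). It leaves the outcomes of treated units free. A valid test remains valid when the potential outcomes and $p$ are drawn from any joint distribution, so confounders may be arbitrarily correlated across the network.

### 2.2 The Benchmark Alternative

Following Rosenbaum (2004), I evaluate power when the effect is real and there is no bias, although the researcher cannot know this. Under the benchmark $Q$, the $D_i$ are independent Bernoulli$(\pi)$ and untreated units have outcomes
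$$
Y_i=\sum_jA_{ij}(D_j-\pi)+\varepsilon_i .
$$
The $\varepsilon_i$ are independent standard normal variables, independent of $D$. Treated outcomes have any conditional law given $X=(X_1,\dots,X_N)$. Limits are taken as $N\to\infty$ with $\pi$, $\Gamma$ and $\lambda>0$ fixed.

**Assumption 1 (Diffuse spillovers of strength $\lambda$).** The matrix $A$ is symmetric with zero diagonal, and:

1. $\eta=\max_i\sum_jA_{ij}^2$ satisfies $\eta(\log N)^r\to0$ for every $r$;
2. the eigenvalues of $A$ lie in $[-o(1),\lambda+o(1)]$;
3. for some $k=k_N\to\infty$, the $k$th largest eigenvalue tends to $\lambda$.

**Running Example.** There are $k\to\infty$ groups of size $n\ge N^c$, for some $c>0$. Let $A_{ij}=\lambda/(n-1)$ for distinct members of a group, and zero otherwise. Then $\lambda$ is the effect, in standard deviations, of treating all of a unit's peers. The eigenvalues are $\lambda$ and $-\lambda/(n-1)$, and $\eta=\lambda^2/(n-1)$, so Assumption 1 holds.

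The assumption does not require disjoint groups. It also allows overlapping neighborhoods, such as those generated by a Gaussian distance kernel on a large periodic grid.

### 2.3 Two Technical Challenges

The first challenge is that bias accumulates within neighborhoods. In the running example, the number treated in a group fluctuates on the scale $\sqrt n$, and these fluctuations identify the spillover. Hidden bias can shift the same count on the scale $n$. A large covariance between outcomes and exposure is thus easy to explain away.

The second is that the null is only partially sharp. A total of untreated outcomes varies with the set of units that happen to be untreated. Its variance depends on unobserved outcomes, which may in turn be related to the unknown propensities.

## 3 The Variance Floor Test

### 3.1 Test Statistic and Finite-Sample Validity

Choose a score $f:\mathbb R\to[-1,1]$ and let $W_j=(1-D_j)f(Y_j)$. Under the null, the $W_j$ are independent with variances $p_j(1-p_j)f(\theta_j)^2$. These variances are unknown, but they can be estimated conservatively. For a constant $c$, define
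$$
\psi(X_j)=\begin{cases}c,&D_j=1,\\[2pt] \displaystyle\min_{p\in\{p_-,p_+\}}\Big\{pf(Y_j)^2-\frac{cp}{1-p}\Big\},&D_j=0.\end{cases}
$$
The difference $\mathbb E\psi(X_j)-p_j(1-p_j)f(\theta_j)^2$ is convex in $p_j$ and nonpositive at $p_\pm$. Hence, under the null,
$$
\mathbb E\psi(X_j)\le\operatorname{Var}(W_j).\tag{1}
$$

**Definition 2 (Variance floor test).** Fix a $k\times N$ matrix $U$ with $\|U\|\le1$ and a vector $m\in\mathbb R^k$. Let $h_j$ be the squared norm of column $j$ of $U$, and set
$$
T=\sum_jh_j\psi(X_j)-\|UW-m\|^2,\qquad s^2=\frac14\Big(k+2B^2\sum_jh_j^2\Big),
$$
where $B=1+\sup\psi-\inf\psi$. With $T_+=\max(T,0)$, reject when
$$
pval=\exp\{-\tfrac12\min(T_+^2/s^2,\;T_+)\}\le\alpha .
$$

**Theorem 1.** *For every $N$ and every fixed choice of $(f,c,U,m)$, the variance floor test is valid for $H_0(\Gamma)$.*

**Running Example Continued.** Let $UW$ list the group totals of $W$, divided by $\sqrt n$, and take $f$ positive and increasing. When more members of a group are treated, its total has fewer terms. A positive spillover raises the remaining terms and offsets this loss. The total can then be more stable than any sum of independent variables satisfying (1).

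### 3.2 The Exact Detection Threshold

A rival explanation must say how untreated outcomes relate to propensities. Let $q(y)$ stand for the mean propensity of untreated units with outcome $y$. With $\varepsilon$ standard normal, define
$$
\mathcal Q=\{q:\mathbb R\to[p_-,p_+]\text{ measurable}:\ \mathbb Eq(\varepsilon)=\bar q\},\qquad \bar q=\frac{\pi}{b_+b_-}.
$$
For $q\in\mathcal Q$, let $o=q/(1-q)$ and $o_r=\mathbb E[\varepsilon^ro(\varepsilon)]$. Writing $a'=(1-\pi)a$, put
$$
R_q(a)=1-\frac{1-\pi}{\pi}o_0-2o_1a'-(o_0+o_0o_2-o_1^2)\,a'^2 .
$$
This is a strictly concave quadratic with $R_q(0)\ge0$, as shown in the appendix.

**Definition 3 (Detection threshold).** $\lambda^*(\Gamma)$ is the supremum over $q\in\mathcal Q$ of the larger root of $R_q$.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) If $\lambda>\lambda^*(\Gamma)$, there is a variance floor test whose power under $Q$ tends to one.*

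*(b) If $\lambda<\lambda^*(\Gamma)$, there are mixtures of models in $H_0(\Gamma)$ under which the law of $(D,Y)$ is within $o(1)$ of $Q$ in total variation. Every valid test therefore has power at most $\alpha+o(1)$.*

Within Assumption 1, the network enters only through $\lambda$. In part (a), the rows of $U$ are leading eigenvectors of $A$, and $(f,c,m)$ are tuned to the benchmark. Part (b) covers tests that know $A$ and the error law. No higher moment, tail event or more elaborate statistic can improve on the variance floor.

### 3.3 Comparison to the CRTs

**Definition 4 (Conditional test).** A conditioning event $C$ is drawn from a distribution that depends on $D$ but not on the outcomes. It determines a focal set $F$ whose members are untreated under every assignment that can produce $C$. A *conditional test* is a function of $(C,D,Y_F)$ whose rejection probability given $C$ is at most $\alpha$ under every model in $H_0(\Gamma)$.

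This adapts the framework of Basse et al. (2019) to hidden bias. It allows fixed or random focal sets, bicliques, and any statistic.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) If $\lambda<2\kappa$, every conditional test has power at most $\alpha+o(1)$ under $Q$.*

*(b) If $\lambda>2\kappa$ and $\pi<1/2$, some conditional test has power tending to one.*

The focal units in part (b) are those untreated under both $D$ and an auxiliary assignment, which is a pairwise imputable set in the sense of Zhong (2024).

Let $\tilde\Gamma(\lambda)$ be the supremum of the $\Gamma$ at which some valid test has power tending to one. Define $\tilde\Gamma_c(\lambda)$ in the same way for conditional tests.

**Proposition 1.** *Let $\pi<1/2$. For every $\Gamma>1$,*
$$
\kappa<\lambda^*(\Gamma)<2\kappa .
$$
*Under Assumption 1, $\tilde\Gamma(\lambda)>\tilde\Gamma_c(\lambda)$ for every $\lambda>0$. As $\lambda\to\infty$,*
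$$
\tilde\Gamma(\lambda)\sim(1-\pi)\lambda^2,\qquad\tilde\Gamma_c(\lambda)\sim\lambda^2/4 .
$$

For $\lambda$ in the nonempty interval $(\lambda^*(\Gamma),2\kappa)$, the unconditional test thus rejects with probability tending to one, while every conditional test is asymptotically powerless.

## 4 Conclusion

For diffuse Gaussian spillovers satisfying Assumption 1, this paper determines how much hidden bias a finding of interference can withstand. An unconditional test attains the limit, and for $\pi<1/2$ no conditional test does.

Validity relies on conditional independence of treatments, which can fail when each area has a fixed treatment quota. The optimality results are asymptotic and exclude the boundary cases $\lambda=\lambda^*(\Gamma)$ and $\lambda=2\kappa$. Exact thresholds remain open for other error laws, for kernels with large negative eigenvalues, and for hypotheses about interference beyond a positive distance.

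## Appendix A. Proof of the Theorems

I use two standard inequalities.

- **Efron–Stein.** For a function $Z$ of independent variables, $\operatorname{Var}Z\le\frac12\sum_j\mathbb E(Z-Z^{(j)})^2$, where $Z^{(j)}$ has variable $j$ resampled.
- **Matrix Azuma** (Tropp, 2012, Theorem 7.1). If symmetric $d\times d$ martingale differences satisfy $Z_j^2\preceq B_j$ for fixed $B_j$, then $P(\|\sum Z_j\|\ge t)\le2d\exp\{-t^2/(8\|\sum B_j\|)\}$.

### A.1 Proof of Theorem 1

Let $\xi=D-p$, $H=-U\operatorname{diag}(f(\theta_j))$ and $M=H^\top H$. Let $M^\circ$ be $M$ with its diagonal set to zero. Then $UW-m=v+H\xi$ for a fixed vector $v$. Also $M_{jj}=h_jf(\theta_j)^2\le1$ and $\|M^\circ\|_F^2\le k$.

The variable $\psi(X_j)-f(\theta_j)^2\xi_j^2$ is a function of the binary $D_j$, and its mean is nonpositive by (1). It is therefore at most $c_j\xi_j$ for a constant $|c_j|\le B$. Thus
$$
T\le\sum_jh_jc_j\xi_j+\sum_jM_{jj}\xi_j^2-\|v+H\xi\|^2=:\bar T(\xi).
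$$
The function $\bar T$ is affine in each coordinate. Hoeffding's lemma, applied one coordinate at a time, gives $\mathbb Ee^{x\bar T(\xi)}\le\mathbb Ee^{x\bar T(Z/2)}$ for $Z\sim\mathcal N(0,I)$. For $0<x\le1$, this Gaussian integral equals
$$
\det(I+xM^\circ/2)^{-1/2}\exp\Big(\max_z\{x\bar T(z/2)-\|z\|^2/2\}\Big).
$$
The matrix $xM^\circ/2$ has trace zero and eigenvalues at least $-1/2$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, the determinant factor is at most $e^{x^2k/8}$. Dropping the negative square in $\bar T$ bounds the maximum by
$$
\sum_j\max_{z_j}(xh_jc_jz_j/2-z_j^2/4)\le x^2B^2\sum_jh_j^2/4 .
$$
So $\mathbb Ee^{xT}\le e^{x^2s^2/2}$. Markov's inequality with $x=\min(t/s^2,1)$ gives $P(T\ge t)\le\exp\{-\frac12\min(t^2/s^2,t)\}$ for $t>0$. ∎

### A.2 Proof of Theorem 2(a)

The affine function
$$
\operatorname{ch}(p)=\frac{p-p_-p_+}{(1-p_-)(1-p_+)}
$$
equals $p/(1-p)$ at $p_\pm$ and exceeds it in between. Moreover $\operatorname{ch}(\bar q)=\pi/(1-\pi)$. It follows that $p_-<\bar q<p_+$. It also follows that $R_q(0)\ge0$, strictly so if $q$ takes interior values. Strict concavity of $R_q$ follows from $o_1^2\le o_0o_2$.

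For $f$ square integrable under the standard normal law, define
$$
\mathcal V_a(q,f)=\operatorname{Var}f(\varepsilon)+\pi\{\mathbb E[(1-a'\varepsilon)f(\varepsilon)]\}^2-\mathbb E[q(\varepsilon)f(\varepsilon)^2].
$$

**Lemma A.1.** *$R_q(a)<0$ if and only if $\mathcal V_a(q,f)<0$ for some $f$.*

*Proof.* Let $g=1-a'\varepsilon$ and $\mathcal S(f)=\mathbb E[(1-q)f^2]+\pi(\mathbb Egf)^2$, so that $\mathcal V_a=\mathcal S(f)-(\mathbb Ef)^2$. Put
$$
v^*=\min_x\Big\{\mathbb E\frac{(1-xg)^2}{1-q}+\frac{x^2}{\pi}\Big\}=1-\frac{R_q(a)}{\mathbb E[g^2/(1-q)]+1/\pi}.
$$
The second equality follows by minimizing the quadratic and using $1/(1-q)=1+o$. Let $x$ be the minimizer. Cauchy–Schwarz applied to $\mathbb Ef=\mathbb E[(1-xg)f]+x\mathbb E[gf]$ gives $(\mathbb Ef)^2\le v^*\mathcal S(f)$. For $f=(1-xg)/(1-q)$, the first-order condition is $\mathbb E[gf]=x/\pi$, whence $\mathbb Ef=\mathcal S(f)=v^*$. So $\mathcal V_a$ takes a negative value exactly when $v^*>1$. ∎

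**Choice of the test.** Let $\lambda>\lambda^*(\Gamma)$. For each $q$, Lemma A.1 gives an $f$ with $\mathcal V_\lambda(q,f)<0$. Such an $f$ has nonzero mean and can be scaled to have mean one. On $\{\mathbb Ef=1\}$, the function $\mathcal V_\lambda$ is convex and continuous in $f$. It is affine and continuous in $q$ on the convex, weak-\* compact set $\mathcal Q$. Sion's minimax theorem therefore gives a single $f$ with
$$
\max_{q\in\mathcal Q}\mathcal V_\lambda(q,f)<0 .
$$
By $L^2$ approximation and rescaling, take $f$ smooth and compactly supported with $|f|\le1$.

Next I choose $c$ by a quantile argument like that of Dorn and Guo (2023). There are $c'$ and $q_f\in\mathcal Q$ such that $q_f=p_-$ where $f^2>c'$ and $q_f=p_+$ where $f^2<c'$. Set $c=c'(1-p_-)(1-p_+)$. On untreated units, $\psi=q_ff^2-c\operatorname{ch}(q_f)$. When $D_j\sim\text{Bernoulli}(\pi)$ and $Y_j=\varepsilon_j$, the mean of $\psi$ is thus $(1-\pi)\mathbb E[q_ff^2]$.

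Let the rows of $U$ be $k$ leading orthonormal eigenvectors of $A$, and let $m=U\mathbb E_QW$. The function $\psi$ is bounded and Lipschitz in the outcome, $\sum h_j=k$ and $\sum h_j^2\le k$. Hence, in $Q$-probability,
$$
k^{-1}\sum_jh_j\psi(X_j)\to(1-\pi)\mathbb E[q_ff^2].\tag{2}
$$

**The observed variation.** Put $\xi=D-\pi\mathbf 1$, $\mu=A\xi$ and $\beta=\mathbb Ef'(\varepsilon)=\mathbb E[\varepsilon f(\varepsilon)]$. Define $e_j$ by
$$
W_j=(1-D_j)f(\varepsilon_j)+(1-\pi)\beta\mu_j+e_j .
$$
I claim that $\operatorname{Var}(u^\top e)=O(\eta)$ uniformly over unit vectors $u$. The conditional variance given $D$ is $O(\sum u_j^2\mu_j^2)$, which has mean $O(\eta)$.

For the conditional mean, let $\chi(x)=\mathbb Ef(\varepsilon+x)-\mathbb Ef(\varepsilon)$. Switching $D_l$ from 0 to 1 changes $\mathbb E[u^\top e\mid D]$ by
$$
-u_l\chi(\mu_l)+\sum_jA_{lj}u_j(1-D_j)\{\chi'(\mu_j)-\beta\}-\beta\sum_jA_{lj}u_j\xi_j+O\Big(\sum_jA_{lj}^2|u_j|\Big).
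$$
View each term as a vector indexed by $l$. The first two have squared norm $O(\sum u_j^2\mu_j^2)$, since $\|A\|$ is bounded. The third has expected squared norm $O(\eta)$ by independence. The fourth has norm $O(\eta)$, since the symmetric matrix $(A_{lj}^2)$ has row sums at most $\eta$. Efron–Stein proves the claim.

Let $\zeta_j=(1-D_j)f(\varepsilon_j)+(1-\pi)\beta\lambda D_j$. The claim and $\|UA-\lambda U\|\to0$ give
$$
\|UW-m-U(\zeta-\mathbb E\zeta)\|=o_p(\sqrt k).
$$
The $\zeta_j$ are bounded and i.i.d., so $\|U(\zeta-\mathbb E\zeta)\|^2$ has mean $k\operatorname{Var}\zeta_1$ and variance $O(k)$. Here
$$
\operatorname{Var}\zeta_1=(1-\pi)\big[\operatorname{Var}f+\pi\{\mathbb Ef-(1-\pi)\lambda\beta\}^2\big].
$$
Together with (2), this yields $T/k\to-(1-\pi)\mathcal V_\lambda(q_f,f)>0$. Since $s^2=O(k)$, the p-value tends to zero in probability. ∎

### A.3 A Lemma on Signed Gaussian Mixtures

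Both impossibility proofs invert a treatment mechanism, which produces signed measures. The next lemma replaces these by probability measures at a vanishing cost in variance. Signed kernels are used for statistical reductions by Lou et al. (2024). Completing a random covariance with Gaussian noise is in the spirit of Eldan et al. (2020).

Call a quantity *negligible* if it is $O(N^{-r})$ for every $r$. Set
$$
\ell=\log N,\qquad L=\ell^{16},\qquad\omega=\ell^{-17}.
$$
A *summary* is a pair $(z,V)$ consisting of a vector and a symmetric matrix, in dimension one or two.

**Lemma A.2.** *Let $\sigma$ be a signed measure with mass one and total variation $O(1)$, supported on summaries with $\|z\|\le2\ell$ and $\|V\|\le1$. Put*
$$
z_\sigma=\int z\,d\sigma,\qquad V_\sigma=\int(V-zz^\top)\,d\sigma+z_\sigma z_\sigma^\top .
$$
*For large $N$ there is a probability measure $H_\sigma$ on the ball of radius $\ell\sqrt L$ such that*
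$$
\int\mathcal N(z,LI-V)\,d\sigma=(1-\omega)\,\mathcal N(z_\sigma,LI-V_\sigma)+\omega H_\sigma+e_\sigma ,
$$
*where $\int e^{\|w\|^2/(8L)}\,d|e_\sigma|(w)$ is negligible, uniformly in $\sigma$.*

*Proof.* Suppose $\|x\|\le\ell$, $\|z\|=O(\ell)$ and $\|V\|=O(\ell^2)$. By Taylor expansion, the density of $\mathcal N(z,LI-V)$ relative to $\mathcal N(0,LI)$ at $w=\sqrt Lx$ is
$$
1+\frac{z^\top x}{\sqrt L}+\frac{\operatorname{tr}\{(zz^\top-V)(xx^\top-I)\}}{2L}+O(\ell^6L^{-3/2}).
$$
The first three terms integrate under $\sigma$ to their value at $(z_\sigma,V_\sigma)$, which is $1+o(1)$. The remainder is $o(\omega)$. Therefore the mixture minus $(1-\omega)\mathcal N(z_\sigma,LI-V_\sigma)$ is positive on the ball. This difference has total mass $\omega$. Outside the ball, its variation weighted by $e^{\|w\|^2/(8L)}$ is at most $e^{-c\ell^2}$ for some $c>0$. Restricting it to the ball and normalizing gives $H_\sigma$. ∎

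To *draw a summary from $\sigma$* will mean the following. With probability $1-\omega$, return $(z_\sigma,V_\sigma)$. Otherwise return $(w,LI)$ with $w\sim H_\sigma$. The matrix returned has mean $V_\sigma+o(1)$, because $\omega L\to0$.

### A.4 Proof of Theorem 2(b)

Choose $q$ whose larger root exceeds $\lambda$, and mix it with a small amount of the constant $\bar q$. Then $R_q>0$ on a neighborhood of $[0,\lambda]$. Write $\rho=(1-\pi)/\pi$ and $r_0=R_q(0)=1-\rho o_0>0$.

I start from an independent null model $P_0$. One unit at a time, I then replace the likelihood ratio $dQ/dP_0$ by a function of latent variables alone.

**Step 1: an independent null model.** Consider the law under which $\theta\sim\mathcal N(0,1)$ and $p\in\{p_-,p_+\}$ has conditional mean $q(\theta)$. Reweight it by $(1-\pi)/(1-p)$, which has mean one because $\operatorname{ch}(\bar q)=\pi/(1-\pi)$. Then draw $D\sim\text{Bernoulli}(p)$. Under the resulting law $P_0$, we have $P_0(D=1)=\pi$, and $\theta$ is standard normal given $D=0$.

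Let $g$ be a function of $X$, with value $g_1$ for a treated unit and $g_0(y)$ for an untreated unit. Define
$$
c_g=\frac{g_1-\rho\,\mathbb E[og_0]}{r_0},\qquad\tilde g(\theta,p)=c_g+\frac{1-p}{1-q(\theta)}\{g_0(\theta)-c_g\}.
$$
Then $\mathbb E_0[\tilde g\mid D=0,\theta]=g_0(\theta)$ and $\mathbb E_0[\tilde g\mid D=1]=c_g+\rho\,\mathbb E[o(g_0-c_g)]=g_1$. That is,
$$
\mathbb E_0[\tilde g\mid X]=g(X).\tag{3}
$$
For each $(\theta,p)$, the map $g\mapsto\tilde g$ is integration against a signed measure with mass one and bounded total variation.

If $g_1=0$, then (3) and the identity $\tilde g=\mathbb E_0[c_g+(1-D)(g_0-c_g)/(1-q)\mid\theta,p]$ give
$$
\mathbb E_0\tilde g^2-\mathbb E_0g^2=(1-\pi)\big\{\mathbb E[og_0^2]+\rho(\mathbb E[og_0])^2/r_0\big\}.
$$
Apply this with $g_0(y)=u_1y-u_2$. For $z^\circ=((1-D)Y,\,D-\pi)^\top$, it yields
$$
\Delta:=\mathbb E_0\operatorname{Cov}_0(\tilde z^\circ\mid X)=\frac{1-\pi}{r_0}\begin{pmatrix}r_0o_2+\rho o_1^2&-o_1\\-o_1&o_0\end{pmatrix}.
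$$
Since $\det\Delta=(1-\pi)^2(o_0o_2-o_1^2)/r_0$,
$$
\det\{I+\Delta K(a)\}=\frac{R_q(a)}{r_0},\qquad\text{where }K(a)=\begin{pmatrix}0&a\\a&-(1-\pi)a^2\end{pmatrix}.
$$
The matrix $I+\Delta^{1/2}K(a)\Delta^{1/2}$ equals $I$ at $a=0$ and is nonsingular wherever $R_q>0$. By continuity there is $c_0>0$ such that, for large $N$,
$$
I+\Delta^{1/2}K(a)\Delta^{1/2}\succeq c_0I\quad\text{for every eigenvalue }a\text{ of }A.\tag{4}
$$

Now take $N$ independent units with this law. The *observed summary* $S_j=(z_j,V_j)$ has $V_j=\operatorname{diag}(1-D_j,0)$, and $z_j$ is $z_j^\circ$ with its first coordinate clipped to $[-\ell,\ell]$. Let $\sigma_j$ be the image of the signed measure above under the map $X_j\mapsto S_j$. Given $(\theta_j,p_j)$, draw a *latent summary* $S_j'=(z_j',V_j')$ from $\sigma_j$, independently of $D_j$. Continue to call the joint law $P_0$. By (3),
$$
\mathbb E_0[V_j'\mid X_j]=V_j+\Delta_N(X_j)+o(1),\qquad\Delta_N(X_j)=\operatorname{Cov}_0(z_{\sigma_j}\mid X_j).\tag{5}
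$$
The error is uniform, $\|\Delta_N(X_j)\|=O(1+\|z_j\|^2)$, and $\mathbb E_0\Delta_N(X_j)\to\Delta$.

**Step 2: the likelihood ratio.** Write $A=|A|\Sigma$, where $\Sigma$ is the matrix sign of $A$, with the sign of zero taken to be one. Define
$$
\Phi=\begin{pmatrix}|A|^{1/2}&0\\0&|A|^{1/2}\end{pmatrix},\qquad J=\begin{pmatrix}0&\Sigma\\\Sigma&0\end{pmatrix}.
$$
Let $\Phi_j$ consist of columns $j$ and $N+j$ of $\Phi$. Then $\|\Phi_j\|^2=|A|_{jj}\le\sqrt\eta$ and $\|\sum_j\Phi_j\Phi_j^\top\|=\|A\|$. An array of summaries defines a *state*
$$
y=\sum_j\Phi_jz_j,\qquad\Omega=J+\sum_j\Phi_jV_j\Phi_j^\top .
$$
For any pair $(y,\Omega)$ with $\Omega$ symmetric and invertible, set
$$
G=|\det\Omega|^{-1/2}\exp(\tfrac12y^\top\Omega^{-1}y),\qquad t_j=\Phi_j^\top\Omega^{-1}y .
$$
For $0\le n\le N$, *hybrid $n$* uses $S_j'$ for $j\le n$ and $S_j$ for $j>n$. Denote its values by $\Omega_n$ and $G_n$.

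With $I_D=\operatorname{diag}(1-D_j)$, block inversion gives
$$
|\det\Omega_0|=1,\qquad\Phi\Omega_0^{-1}\Phi=\begin{pmatrix}0&A\\A&-AI_DA\end{pmatrix}.\tag{6}
$$
Let $\mu=A(D-\pi\mathbf 1)$. When no outcome is clipped,
$$
G_0=\exp\sum_j(1-D_j)(Y_j\mu_j-\mu_j^2/2),
$$
which is the likelihood ratio of $X$ under $Q$ relative to $P_0$. Under $Q$, the $t_j$ of hybrid 0 then stack to $(\mu,AI_D\varepsilon)$.

Define also the deterministic matrices
$$
\bar\Omega_n=J+\sum_j\Phi_j\operatorname{diag}(1-\pi,0)\Phi_j^\top+\sum_{j\le n}\Phi_j\Delta\Phi_j^\top .
$$
The inverse of $\bar\Omega_0$ is bounded, and in an eigenbasis of $A$ the matrix $\Phi\bar\Omega_0^{-1}\Phi$ has blocks $K(a)$. Woodbury's formula for $\bar\Omega_n^{-1}$ requires inverting a principal submatrix of a matrix that is $\succeq c_0I$ by (4). Hence $\|\bar\Omega_n^{-1}\|\le C_0/2$ for a constant $C_0$ and all $n$.

Call a state *$r$-regular* if $\|\Omega^{-1}\|\le rC_0$ and all coordinates of all $t_j$ have absolute value at most $r\ell^{-30}$.

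**Step 3: replacing one summary.** Take a 2-regular state, and write $t=t_j$ and $K=\Phi_j^\top\Omega^{-1}\Phi_j$. Then $\|K\|=O(\sqrt\eta)$. Add $(u,M)$ to summary $j$, where $\|M\|=O(L)$, and call the new matrix $\Omega'$. The new value of $y$ is $\Omega'\Omega^{-1}y+\Phi_j(u-Mt)$. So $G$ is multiplied by
$$
\gamma(u,M)=\det(I+KM)^{-1/2}\exp\Big\{u^\top t-\tfrac12t^\top Mt+\tfrac12(u-Mt)^\top(I+KM)^{-1}K(u-Mt)\Big\},
$$
and each $t_i$ changes by
$$
\Phi_i^\top\Omega'^{-1}\Phi_j(u-Mt)=O(\sqrt\eta\,\|u-Mt\|).\tag{7}
$$

If $K\succ0$, then $\gamma(u,M)=\mathbb E\exp(u^\top Z-\frac12Z^\top MZ)$ for $Z\sim\mathcal N(t,K)$. By Fubini's theorem,
$$
\int\gamma(u+w,M+M')\,\mathcal N(0,M')(dw)=\gamma(u,M)\tag{8}
$$
whenever $M'\succeq0$ and $\|M'\|=O(L)$. Both sides are analytic in the symmetric matrix $K$ on a ball of radius of order $1/L$. Since $L\sqrt\eta\to0$, identity (8) also holds for our $K$, whatever its sign.

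Put $\bar\gamma(w)=\gamma(w-z_j,LI-V_j)$, which is $O(e^{\|w\|^2/(8L)})$. By (8), $\gamma(S-S_j)=\int\bar\gamma\,d\mathcal N(z,LI-V)$ for each summary $S=(z,V)$ that occurs here. Lemma A.2 thus shows that averaging $\gamma(S_j'-S_j)$ over the draw of $S_j'$ gives $\int\gamma(S-S_j)\,d\sigma_j(S)$, up to a negligible error. By (3), the conditional mean of this integral given $X_j$ is $\gamma(0,0)=1$. Uniformly over 2-regular states, therefore,
$$
\mathbb E_0[\gamma(S_j'-S_j)\mid X_j]=1+\text{negligible},\qquad\gamma(S_j'-S_j)=1+O(\ell^{-21}).\tag{9}
$$
The second statement uses $\|z_j'-z_j\|=O(\ell^9)$.

**Step 4: replacing all summaries.** Define a law $\tilde Q$ as follows. Draw $X$ from $Q$. For $n=1,\dots,N$, draw $(\theta_n,p_n,S_n')$ from $P_0(\cdot\mid X_n)$, reweighted in proportion to $G_n/G_{n-1}$ if hybrid $n-1$ is 2-regular and unweighted otherwise.

Let $\mathcal E_r$ be the event that all hybrids are $r$-regular and $\max_j|\theta_j|\le\ell$. The weights telescope, so (9) gives
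$$
d\tilde Q/dP_0=G_N(1+\text{negligible})\quad\text{on }\mathcal E_2 .\tag{10}
$$

I claim that $\tilde Q(\mathcal E_1^c)$ is negligible. Sub-Gaussian tail bounds and (9) show that the events $\max|\theta_j|>\ell$ and $\max|\mu_j|>\ell^{-30}$ have negligible probability.

Next consider the matrices. By (9), reweighting changes the conditional mean in (5) by $O(L\ell^{-21})=o(1)$. When $|\mu_j|\le\ell^{-30}$, the mean of $\Delta_N(X_j)$ given $D$ under $Q$ is within $o(1)$ of $\mathbb E_0[\Delta_N(X_j)\mid D_j]$. Reveal the treatments, then the outcomes, then the latent summaries. This expresses $\Omega_n-\bar\Omega_n$ as three martingales plus a remainder of norm $o(1)$.

Each increment has the form $\Phi_jE_j\Phi_j^\top$ with $\|E_j\|=O(L)$, so its square is $\preceq O(L^2\sqrt\eta)\,\Phi_j\Phi_j^\top$. Matrix Azuma and Assumption 1 give $\max_n\|\Omega_n-\bar\Omega_n\|=o(1)$ outside a negligible event. Outside that event, $\|\Omega_n^{-1}\|\le C_0$ for all $n$.

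It remains to control the $t_j$. Let $\tau$ be the first hybrid that is not 1-regular. Fix a column $v$ of $\Phi$ and $x=\pm\ell^{32}$, and define
$$
Z_n=\frac{G(y_n+xv,\Omega_n)}{G(y_n,\Omega_n)}=\exp\big(xv^\top\Omega_n^{-1}y_n+\tfrac12x^2v^\top\Omega_n^{-1}v\big).
$$
For $n<\tau$ the shifted state is 2-regular, since $|x|\sqrt\eta=o(\ell^{-30})$. Applying (9) to both states gives
$$
\mathbb E_{\tilde Q}[Z_{n+1}\mid\text{past}]=Z_n(1+\text{negligible}).
$$
Restrict to the event that no observed outcome is clipped. The diagonal entries in (6) are nonpositive, and the coordinates of $(\mu,AI_D\varepsilon)$ are sub-Gaussian with variance proxy $\eta$. So the restricted mean of $Z_0$ is at most $e^{x^2\eta/2}\le2$, and that of $Z_{\tau\wedge N}$ is at most 3.

If $\tau\le N$ and $\|\Omega_\tau^{-1}\|\le C_0$, then $Z_\tau\ge e^{\ell^2-1}$ for one of the $4N$ choices of $(v,x)$. Markov's inequality and a union bound prove the claim.

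**Step 5: the null model.** Let $\mathcal L=(\theta_j,p_j,S_j')_{j\le N}$ and $\varrho=P_0(\mathcal E_2\mid\mathcal L)$. Under $P_0$, the treatments are independent given $\mathcal L$. By (7), changing one treatment takes any configuration in $\mathcal E_1$ to a configuration in $\mathcal E_2$. Efron–Stein therefore gives
$$
\varrho(1-\varrho)\le N\,P_0(\mathcal E_2\setminus\mathcal E_1\mid\mathcal L).
$$
The variable $G_N$ depends only on $\mathcal L$; set it to zero where $\varrho=0$. By (10),
$$
\mathbb E_0|G_N\varrho-G_N1_{\mathcal E_2}|=2\,\mathbb E_0[G_N\varrho(1-\varrho)]\le3N\,\tilde Q(\mathcal E_1^c),
$$
which is negligible. Hence the probability measure $P^*$ with $dP^*/dP_0\propto G_N\varrho$ is within negligible total variation of $\tilde Q$. In particular, its law for $X$ is that close to $Q$.

The density of $P^*$ depends only on $\mathcal L$. Given $\mathcal L$, the $D_j$ thus remain independent Bernoulli$(p_j)$, and untreated units have outcomes $\theta_j$. Finally, for each assignment $d$, draw the treated potential outcomes from their conditional law under $Q$ given $(d_j,(1-d_j)\theta_j)_{j\le N}$. This gives the required mixture of models in $H_0(\Gamma)$. ∎

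### A.5 Proof of Theorem 3

**Part (a).** For any focal set, $A_{F,F^c}$ is a submatrix of $A-\frac\lambda2I$, so its norm is at most $\lambda/2+o(1)$. Call its columns $a_j$. Then $\|a_j\|^2\le\eta$ and $\kappa^{-2}\sum_ja_ja_j^\top\preceq(1-c_1)I$ for some $c_1>0$, uniformly in $F$.

Draw $D$ from $Q$ and $C$ from the conditioning mechanism. Independently of $C$ given $D$, let $D_j^*=D_j$ with probability $\Gamma/(1+\Gamma)$ and $D_j^*=1-D_j$ otherwise, independently across units. This is randomized response (Warner, 1965). Given $D^*$, the treatments are independent with propensities in $\{p_-,p_+\}$.

Let $x_j=\{(\Gamma+1)D_j^*-1\}/(\Gamma-1)$. Then $\mathbb E[x_j\mid D]=D_j$ and $x_j^2-x_j=\kappa^{-2}$. For $j\notin F$, draw a scalar summary $(z_j',V_j')$ from
$$
\sigma_j=x_j\delta_{(1,0)}+(1-x_j)\delta_{(0,0)}.
$$
The variable $V_j'$ equals $\kappa^{-2}$ with probability $1-\omega$ and $L$ otherwise. By matrix Azuma, $I-\sum_jV_j'a_ja_j^\top\succeq(c_1/2)I$ outside a negligible event.

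Given $(C,D)$, consider the Gaussian laws
$$
\mathcal N_n=\mathcal N\Big(\sum_{j\le n}a_jz_j'+\sum_{j>n}a_jD_j-\pi(A\mathbf 1)_F,\ \ I-\sum_{j\le n}V_j'a_ja_j^\top\Big),
$$
with sums over $j\notin F$. The first, $\mathcal N_0$, is the law of $Y_F$ under $Q$. By Lemma A.2, the mean of $\mathcal N(z_n',L-V_n')$ given $(C,D)$ is $\mathcal N(D_n,L)$, up to negligible total variation. It follows that $\mathcal N_n$ averages to $\mathcal N_{n-1}$, with the same error, whenever the covariance of $\mathcal N_{n-1}$ is $\succeq La_na_n^\top$. Since $L\eta\to0$, this holds at all steps outside a negligible event.

Draw $\theta_F$ from the last law, or set $\theta_F=0$ if that law is undefined. Summing the errors shows that $(C,D,\theta_F)$ is within $o(1)$ in total variation of $(C,D,Y_F)$ under $Q$.

The draw of $\theta_F$ uses only $(C,D^*)$. Given $(C,D^*,\theta_F)$, the law of $D$ is therefore that of a model in $H_0(\Gamma)$ conditioned on $C$. A conditional test rejects with probability at most $\alpha$ under this law, and hence with probability at most $\alpha+o(1)$ under $Q$.

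**Part (b).** Draw independent $D_j'\sim\text{Bernoulli}\{(1-2\pi)/(2-2\pi)\}$. Condition on $C_j=\max(D_j,D_j')$, and take $F=\{j:C_j=0\}$. Under the null and given $C$, the units outside $F$ are treated independently, with odds within a factor $\Gamma$ of those of $2\pi$.

Apply Theorem 1 to these units, with nominal rate $2\pi$ and corresponding bounds $p_\pm'$. Take $f\equiv1$ and $c=(1-p_-')(1-p_+')$, and use their columns of the eigenvector matrix $U$. The vector $m$ may depend on $(C,Y_F)$, which is now fixed. With $\xi'=D-2\pi C$, choose it so that the squared norm in $T$ is
$$
\big\|U\big[\xi'-\beta\operatorname{diag}(1-C_j)\{Y-A(2\pi C-\pi\mathbf 1)\}\big]\big\|^2,\tag{11}
$$
for a constant $\beta$ chosen below.

Let $v=2\pi(1-2\pi)$. Under $Q$, the $C_j$ are Bernoulli$(1/2)$, and the first term of $T/k$ tends to $v/\{2(1+v\kappa^2)\}$. On $F$, the expression in braces in (11) equals $A\xi'+\varepsilon$. For a unit vector $u$, the sum $\sum_{i\ne j}u_iA_{ij}(C_i-\frac12)\xi_j'$ has second moment $O(\eta)$. As in Section A.2, expression (11) divided by $k$ thus tends to
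$$
\tfrac12\{v(1-\beta\lambda/2)^2+\beta^2\}.
$$
The minimum over $\beta$ is $v/\{2(1+v\lambda^2/4)\}$. For the minimizing $\beta$, the limit of $T/k$ is positive when $\lambda>2\kappa$. ∎

### A.6 Proof of Proposition 1

**Lower bound.** For $q\equiv\bar q$, the positive root of $R_q$ satisfies $a'^2=(1-\bar q)(1/\bar q-1/\pi)$. Since $1/\bar q-1/\pi=(1-\pi)\kappa^2$,
$$
\lambda^*(\Gamma)^2\ge\kappa^2\,\frac{1-\bar q}{1-\pi}>\kappa^2.\tag{12}
$$

**Upper bound.** Take $f(y)=2b_+b_--1+\pi\kappa y$. Then
$$
\mathcal V_{2\kappa}(q,f)=\pi(1+\pi\kappa^2)-\mathbb E[qf^2],
$$
and
$$
f(-\sqrt\Gamma)=b_+(2b_--1)>0,\qquad f(1/\sqrt\Gamma)=b_-(2b_+-1).
$$
Given $q$, let $p\in\{p_-,p_+\}$ have conditional mean $q(\varepsilon)$. Its mean odds are $\pi/(1-\pi)$, so $P(p=p_+)=1/(1+\Gamma)$. Thus $\mathbb E[\varepsilon\mid p=p_+]\ge-e_\Gamma$, where $e_\Gamma$ is the mean of the upper normal tail of that probability. Cauchy–Schwarz gives $e_\Gamma<\sqrt\Gamma$, strictly because the normal law is not a two-point law. By Jensen's inequality,
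$$
\mathbb E[qf^2]\ge p_-\mathbb Ef^2+\frac{p_+-p_-}{1+\Gamma}f(-e_\Gamma)^2>\frac{p_+f(-\sqrt\Gamma)^2+\Gamma p_-f(1/\sqrt\Gamma)^2}{1+\Gamma}.\tag{13}
$$
The last step uses the fact that the law on $(-\sqrt\Gamma,1/\sqrt\Gamma)$ with weights proportional to $(1,\Gamma)$ has mean zero and variance one. The right side of (13) equals
$$
\frac{\pi}{1+\Gamma}\{\Gamma b_+(2b_--1)^2+b_-(2b_+-1)^2\}=\pi(1+\pi\kappa^2),
$$
because $\Gamma b_-+b_+=1+\Gamma$ and $\Gamma b_++b_-=(1+\Gamma)(1+\pi\kappa^2)$.

Hence $\sup_q\mathcal V_{2\kappa}(q,f)<0$. With $f$ held fixed, the middle expression in (13) is continuous in $\Gamma$, and $\mathcal V_a$ is continuous in $a$. The strict inequality therefore survives small changes in either. Lemma A.1 gives $\lambda^*(\Gamma)<2\kappa$, and Theorems 2 and 3 give $\tilde\Gamma>\tilde\Gamma_c$.

**Asymptotics.** As $\Gamma\to\infty$, $\bar q\sim1/\{(1-\pi)\Gamma\}$. Fix $x>0$, and take $a'=\{(1+x)/\bar q\}^{1/2}$ and $f(y)=1+y/a'$. Hölder's inequality gives $\mathbb E[q|\varepsilon|]=O(\bar q^{3/4})$. Uniformly in $q$,
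$$
\mathcal V_a(q,f)\le\frac{\bar q}{1+x}-\bar q+O(\bar q^{5/4})<0
$$
for large $\Gamma$. Together with (12), this yields $\lambda^*(\Gamma)^2\sim\Gamma/(1-\pi)$, and Theorem 2 gives $\tilde\Gamma(\lambda)\sim(1-\pi)\lambda^2$. By Theorem 3, $\tilde\Gamma_c(\lambda)$ solves $2\kappa=\lambda$, so $\tilde\Gamma_c(\lambda)\sim\lambda^2/4$. ∎
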